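# Strategyproof Classification for Every VC Class, with a Ratio Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the labels come from $n$ self-interested agents. Each agent holds at most $k$ points and may misreport her labels to make the output more accurate on those points. We show that every class of VC dimension $d$ admits a randomized mechanism, without payments, that is exactly strategyproof in expectation and has expected error at most $O(k(k+d))$ times the optimum. The ratio does not depend on $n$, and nothing is assumed about the points. Sequential dictatorships cannot give such a guarantee: even with an adaptive order, they lose a factor $\Omega(\log n)$ on a class of VC dimension at most three. We also prove a lower bound of $\Omega(kd\log(2k/d))$, for $k\ge d$ and $d$ above an absolute constant, for every lottery over deterministic strategyproof mechanisms.

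## 1 Introduction

A classifier is often trained on labels supplied by the people who will use it. Consider a spam filter shared by many users, each of whom labels a few messages. If the hypothesis class cannot satisfy everyone, a user may gain by mislabeling one message so that the filter treats her other messages as she likes. A learning rule is *strategyproof* if no such lie helps. Its *approximation ratio* compares its error with that of the best hypothesis.

Constant ratios are known when the class has two hypotheses, or when all agents label the same points (Meir et al., 2012). Meir et al. (2010) studied the general setting, in which each agent has her own points. They ruled out a constant ratio for deterministic mechanisms. They also introduced the *Iterative Random Dictator*, in which agents, in random order, narrow the class down to their favorite hypotheses. For thresholds on the line and at most $k$ points per agent, they proved a ratio of $O(k^2)$, however many agents there are. This leaves the following question.

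> **Does every class of finite VC dimension admit a strategyproof mechanism whose approximation ratio is independent of the number of agents?**

We answer it affirmatively. The difficulty is that a single dissenting agent can select among many hypotheses, each of which harms a different group. A random order rarely lets all these groups speak before her. We therefore use the reports of all agents to discard inaccurate hypotheses in bulk, and we arrange this so that nobody gains by interfering.

**Related work.** With shared inputs, the optimal ratio of randomized mechanisms tends to $3$ as $n$ grows (Meir et al., 2011, 2012). Balkanski and Zhu (2024) study that setting with advice. Strategyproof regression was studied by Dekel et al. (2010) and Chen et al. (2018), and Huang et al. (2026) obtained tight ratios for linear regression with one point per agent. These models differ from that of Hardt et al. (2016), where agents alter their features.

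Several of our tools have earlier sources. Nissim et al. (2012) obtain exact truthfulness by combining a rule on which each agent has little influence with a rule that penalizes lies. We use this principle at every step, with additional care because our agents can be indifferent and realizable data must be fit exactly. Shrinking a ball around the current predictor is a standard localization technique (e.g., Balcan et al., 2007). Our analysis uses the one-inclusion predictor of Haussler et al. (1994) and the independent-blocks argument of Bollobás and Thomason (1987). The lower bounds use a random set system in the spirit of Komlós et al. (1992) and, like Meir et al. (2010), a reduction to dictatorship in voting.

## 2 Model

**Agents and errors.** Agent $i\in[n]$ holds a public set $X_i$ of $k_i$ points, where $1\le k_i\le k$, and private labels $y_i\in\{0,1\}^{X_i}$. Repeated inputs are treated as distinct points and may carry different labels. Let $X$ be the disjoint union of the $X_i$, and let $y=(y_1,\dots,y_n)$. We identify the hypothesis class with its restriction $\mathcal H\subseteq\{0,1\}^X$, and assume that its VC dimension is at most $d$.

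The cost of a labeling $h$ to agent $i$ is
$$\ell_i(h)=|\{x\in X_i:h(x)\ne y(x)\}|.$$
We say that $h$ *fits* agent $i$ if $\ell_i(h)=0$. Agents have public weights $w_i>0$ that sum to one. These define a distribution $\mu(x)=w_i/k_i$ for $x\in X_i$, and we set
$$\mathrm{err}(h)=\mu(h\ne y),\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\mathrm{err}(h).$$
Weights proportional to $k_i$ give the usual empirical error.

**Mechanisms.** A mechanism $M$ knows the points, the weights and the class. It maps reported labels to a possibly random hypothesis in $\mathcal H$.

**Definition 1.** A mechanism is *strategyproof* if, for all $y$, $i$ and $y_i'$,
$$\mathbb E[\ell_i(M(y))]\le \mathbb E[\ell_i(M(y_i',y_{-i}))],$$
where both costs use the true labels $y_i$. It is *universally strategyproof* if it is a distribution over deterministic strategyproof mechanisms.

**Definition 2.** A mechanism has *approximation ratio* $\alpha$ if $\mathbb E[\mathrm{err}(M(y))]\le\alpha\cdot\mathrm{OPT}$ for all $y$.

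A mechanism with a finite ratio must therefore fit every realizable profile with probability one.

**Dictatorships.** For nonempty $V\subseteq\mathcal H$, the *favorites* of agent $i$ are $F_i(V)=\arg\min_{h\in V}\ell_i(h)$, computed from her report. A *sequential dictatorship* starts from $V=\mathcal H$ and visits every agent once. At each visit it replaces $V$ by a nonempty subset of that agent's favorites, and at the end it outputs a member of $V$. Its choices, including whom to visit next, may depend on the reports read so far. A *randomized sequential dictatorship* is a distribution over such rules.

## 3 Overview of Results

**Theorem 1.** *For every class of VC dimension at most $d$, any number of agents with at most $k$ points each, and any weights, Algorithm 1 is strategyproof and has approximation ratio $O(k(k+d))$.*

The hidden constant is absolute. For constant $d$, this extends the $O(k^2)$ bound for thresholds to every class. The next theorem shows that a dictatorship cannot do this.

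**Theorem 2.** *For infinitely many $n$, there is a class of VC dimension at most $3$ on which every randomized sequential dictatorship has ratio $\Omega(\log n)$. This holds with equal weights and one point per agent.*

Our last result applies to all lotteries over deterministic strategyproof mechanisms.

**Theorem 3.** *There is an absolute constant $d_0$ such that, for all $k\ge d\ge d_0$, there is an instance with equal weights, $k$ points per agent and VC dimension at most $d$ on which every universally strategyproof mechanism has ratio $\Omega(kd\log(2k/d))$.*

| Mechanisms | Classes | Ratio |
|---|---|---|
| Iterative Random Dictator | thresholds | $O(k^2)$ (Meir et al., 2010) |
| Strategyproof | all of VC dimension $\le d$ | $O(k(k+d))$ (Theorem 1) |
| Randomized sequential dictatorships | some of VC dimension $\le 3$ | $\Omega(\log n)$ (Theorem 2) |
| Universally strategyproof | some of VC dimension $\le d$, for $d_0\le d\le k$ | $\Omega(kd\log(2k/d))$ (Theorem 3) |

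Theorems 1 and 3 have the same order when $d=\Theta(k)$. They concern different incentive requirements, however, so they do not show that Algorithm 1 is optimal among strategyproof mechanisms.

## 4 A Mechanism for Every VC Class

We begin with an example of the obstacle.

**Example 1.** Each agent has one point. There is a special agent $b$, and the others form $4^r$ groups of size $r$. The class contains the all-zero hypothesis and, for each group, the indicator of that group together with $b$. Its VC dimension is one. Suppose only $b$ has label $1$, so that the optimum makes one mistake.

Order the agents by independent uniform times in $[0,1]$. With probability $1/2-o(1)$, agent $b$ arrives before time $1/2$ and some entire group arrives after time $1/2$. The Iterative Random Dictator then grants $b$ her label and makes $r=\Omega(\log n)$ mistakes.

In this example, almost all reports agree with the all-zero labeling. We would like to use that agreement to remove all distant hypotheses at once.

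### 4.1 The algorithm

The algorithm maintains a nonempty set $V\subseteq\mathcal H$ and a labeling $c\in\{0,1\}^X$, called the *center*. The center need not belong to $\mathcal H$. A point $x\in X_i$ is *contested* if some $h\in F_i(V)$ has $h(x)\ne c(x)$.

To *serve* a point $x\in X_i$, let $z=1-c(x)$ if $x$ is contested and $z=c(x)$ otherwise, and set
$$V\leftarrow\{h\in F_i(V):h(x)=z\}.$$
The new set is always nonempty.

Let $\mathcal A$ be the one-inclusion predictor of Lemma 3, and write $a_+=\max\{a,0\}$. The parameters are
$$\kappa=64(k+d),\qquad \rho_j=2^{-j},\qquad s_j=\kappa2^j,\qquad J=\Big\lceil\log_2\frac1{\min_x\mu(x)}\Big\rceil .$$

**Algorithm 1 (Dictators with trimming)**

1. Set $V=\mathcal H$ and $c\equiv0$.
2. For each epoch $j=0,\dots,J$:
   - **Sampling phase.** Repeat $s_j$ times: draw $x\sim\mu$, serve $x$, and record the resulting pair $(x,z)$. Then let $c$ be the output of $\mathcal A$ on the pairs recorded in this epoch.
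   - **Trimming phase.** Repeat the following $s_j$ times. Let $W$ be the current set of contested points. Draw $x\sim\mu$ and toss a coin that shows heads with probability $k/(k+1)$.
     - If the coin shows heads or $x\in W$, serve $x$.
     - Otherwise, with probability $(\rho_j-\mu(W))_+/(1-\mu(W))$, *attempt a trim*: replace $V$ by $\{h\in V:\mu(h\ne c)\le3\rho_j\}$, unless this set is empty.
3. Serve every point once, in a fixed order, and output the remaining hypothesis $\hat h$.

All draws and coins are independent. The recorded pairs are consistent with every member of $V$, so $\mathcal A$ always receives a realizable sample. For equal weights, the running time is polynomial in $n$, $k$, $d$ and $|\mathcal H|$, given the list of hypotheses on $X$.

Theorem 1 follows from the next two lemmas.

### 4.2 Incentives

**Lemma 1.** *Algorithm 1 is strategyproof.*

Being served under a truthful report is the best thing that can happen to an agent. Contesting a point moves probability from trimming, or from doing nothing, to serving that point. Hence she cannot gain by contesting fewer points. If she contests a point falsely and it is served, all her true favorites disappear, which costs her at least one mistake. The coin makes this event $k+1$ times as likely as the probability she diverts, and diverted probability is worth at most $k$ mistakes. The proof is in Appendix B.

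### 4.3 Accuracy

**Lemma 2.** *Under truthful reports, $\mathbb E[\mathrm{err}(\hat h)]=O(k(k+d))\cdot\mathrm{OPT}$.*

As long as an accurate hypothesis in $V$ fits the sampled agents, epoch $j$ is likely to remove every hypothesis with error above $4\rho_j$. Damage done after that point is therefore of order $\rho_j$. A given dissenting point $x$ is drawn in epoch $j$ with probability at most $2s_j\mu(x)$, so each epoch may contribute $O(\kappa\mu(x))$ to the error. Summing this bound over all epochs would reintroduce a logarithm.

To avoid it, we show that each demand a dissenter can make has one critical epoch. Well before that epoch, the demand can probably be met by an accurate hypothesis. Well after it, the demand is probably no longer available. The contributions decay geometrically on both sides. The proof is in Appendix C.

## 5 Lower Bounds

Both lower bounds use a family of groups of $r=\Theta(\log n)$ agents. Any two groups share at most two agents, which keeps the VC dimension small. Yet any set that meets every group contains more than half of the agents (Lemma 5).

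For Theorem 2, the hypotheses are zero and the indicators of the groups. In each group, the first agent to be visited can overturn the all-zero outcome alone. Hence most agents can, and each of them causes about $r$ mistakes by doing so.

For Theorem 3, the mechanism need not visit agents in any order. We attach three hypotheses to each group and use the Gibbard–Satterthwaite theorem to find a dictator among its members. We then show that she also prevails in a dispute worth three points to her and $\Omega(kr)$ points to the others. With $k$ points and VC dimension $d$, an agent can distinguish enough groups to allow $r=\Theta(d\log(2k/d))$. The proofs are in Appendices D and E.

## 6 Discussion and Open Problems

Finite VC dimension suffices for strategyproof classification with a ratio independent of the number of agents. Three questions remain. First, we have not determined the optimal dependence on $k$ and $d$ under Definition 1. In particular, we do not know whether the $k^2$ term is necessary. Second, our incentive argument averages over the coins, and it is open whether universally strategyproof mechanisms can avoid a dependence on $n$ for all VC classes. Third, it would be useful to replace the explicit list of hypotheses by an empirical risk minimization oracle.

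## Appendix A: Technical Lemmas

**Lemma 3** (Haussler et al., 1994). *For every $\mathcal H\subseteq\{0,1\}^X$ of VC dimension at most $d$, there is a deterministic rule $\mathcal A$ from realizable labeled samples to $\{0,1\}^X$ with the following property. For every distribution $\mu$ and every $h\in\mathcal H$, if $S$ consists of $s$ independent draws from $\mu$ labeled by $h$, then $\mathbb E[\mu(\mathcal A(S)\ne h)]\le d/(s+1)$.*

**Lemma 4** (Gibbard, 1973; Satterthwaite, 1975). *Suppose a deterministic rule maps all profiles of strict orders over three alternatives onto these alternatives, and no agent can obtain a strictly preferred outcome by misreporting. Then there is an agent whose top alternative is always selected.*

**Lemma 5.** *For every sufficiently large $r$ and $n=16^r$, there is a family $\mathcal E$ of at most $48^r$ subsets of $[n]$, each of size $r$, such that:*

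1. *any two members share at most two elements;*
2. *every set that meets all members has more than $n/2$ elements.*

**Proof.** Draw $n3^r=48^r$ independent uniform $r$-subsets. A fixed set of size $n/2$ contains each of them with probability at least $3^{-r}$. Hence the probability that some set of size $n/2$ contains none of them is at most $2^ne^{-n}$. Two of the subsets share three elements with probability at most $r^6/n^3$. A union bound over pairs gives $r^6(9/16)^r$. Both failure probabilities tend to zero. ∎

## Appendix B: Proof of Lemma 1

Fix an agent $i$, her true labels $y_i$, a misreport $y_i'$, and the reports of the others. Throughout, $\ell_i$ is her true cost.

A *state* $\sigma$ consists of the step counter, the set $V$, the center $c$ and the recorded pairs. Let $\Phi(\sigma)$ be the expected value of $\ell_i(\hat h)$ when the algorithm starts at $\sigma$ and uses the report $y_i$ from then on. Let $\mathbb E$ and $\mathbb E'$ denote expectation over the next state $\sigma^+$ under $y_i$ and $y_i'$, respectively. We show that at every state
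$$\mathbb E'[\Phi(\sigma^+)]\ \ge\ \mathbb E[\Phi(\sigma^+)]=\Phi(\sigma).\tag{1}$$
The number of steps is fixed, so applying (1) along the run with report $y_i'$ proves the lemma.

Fix $\sigma$ and put $\psi(\sigma^+)=\Phi(\sigma^+)-\min_{h\in V}\ell_i(h)$. Since $V$ only shrinks, $0\le\psi\le k$. Let $W_i$ and $W_i'$ be the contested points of agent $i$ under the two reports. We use three facts.

- If a point of $i$ is served under $y_i$, only true favorites remain, so $\psi=0$.
- If a point $x\in W_i'\setminus W_i$ is served under $y_i'$, every remaining hypothesis disagrees with $c$ at $x$. No true favorite does, so $\psi\ge1$.
- The probability of serving a given point of another agent, and the resulting state, do not depend on the report of $i$.

These facts give (1) for steps of a sampling phase and of the final pass.

Now consider a step of a trimming phase with parameter $\rho$, and write $m=\mu(W)$. Multiplied by $k+1$, the transition probabilities are as follows.

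| Transition | Scaled probability |
|---|---|
| serve $x$ | $(k+\mathbf 1[x\in W])\,\mu(x)$ |
| attempt a trim | $(\rho-m)_+$ |
| do nothing | $1-\max\{\rho,m\}$ |

The states reached by the last two transitions do not depend on the reports. Their scaled probabilities are nonincreasing in $m$ and sum to $1-m$.

The misreport changes $m$ by $\delta=\mu(W_i')-\mu(W_i)$. It therefore lowers the scaled contribution of these two transitions to the expectation of $\psi$ by at most $k\delta_+$. By the first two facts, it raises the scaled contribution of the points of $i$ by at least $(k+1)\mu(W_i'\setminus W_i)$. Since $\mu(W_i'\setminus W_i)\ge\delta_+$,
$$(k+1)\big(\mathbb E'[\psi]-\mathbb E[\psi]\big)\ge(k+1)\,\mu(W_i'\setminus W_i)-k\delta_+\ge0 .$$
This proves (1). ∎

## Appendix C: Proof of Lemma 2

All reports in this appendix are truthful.

**Claim 1.** *Let $g\in V$.*

1. *Suppose a point $x$ of an agent that $g$ fits is served. Then $g$ remains in $V$, the label is $z=y(x)$, and every remaining hypothesis fits that agent.*
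2. *Suppose a trim is attempted in epoch $j$ and $\mathrm{err}(g)\le\rho_j$. Then $\mu(g\ne c)\le3\rho_j$, so the trim takes effect and keeps $g$.*

**Proof.** In part 1, the favorites are exactly the members of $V$ that fit the agent. They all have label $y(x)$ at $x$, so serving $x$ keeps exactly these hypotheses.

For part 2, choose $f_i\in F_i(V)$ for each $i$, and let $f$ be the labeling that agrees with $f_i$ on $X_i$. Since $\ell_i(f_i)\le\ell_i(g)$ and $\mu$ is constant on $X_i$, we have $\mathrm{err}(f)\le\mathrm{err}(g)$. Every point where $f\ne c$ is contested, and a trim is attempted only if $\mu(W)<\rho_j$. Thus
$$\mu(g\ne c)\le\mathrm{err}(g)+\mathrm{err}(f)+\mu(W)\le3\rho_j.\qquad∎$$

Fix an optimal hypothesis $h^*$. If $\mathrm{OPT}=0$, Claim 1 shows that $h^*$ is never removed, so $\hat h=h^*$. Assume from now on that $\mathrm{OPT}>0$.

**Notation.** An agent is *good* if $h^*$ fits her, and *bad* otherwise. A point or a draw is bad if it belongs to a bad agent. Let $\beta$ be the total weight of the bad agents, so that
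$$\mathrm{OPT}\le\beta\le k\cdot\mathrm{OPT}.$$
If $\kappa\beta>1$, the lemma follows from $\mathrm{err}(\hat h)\le1$. Otherwise, let $J^*$ be the largest $j$ with $\rho_j\ge\kappa\beta$. Then $0\le J^*\le J$.

Let $V_j$ be the set $V$ at the end of epoch $j$. A hypothesis *survives* a collection of draws if it fits every good agent who owns one of the drawn points. A *witness* for epoch $j$ is a hypothesis $g\in V_j$ with $\mathrm{err}(g)\le\rho_j$ that survives all draws of epochs $0,\dots,j$. Claim 1 gives
$$\text{if } j\le J^* \text{ and no bad point is served in epochs } 0,\dots,j,\text{ then } h^* \text{ is a witness for epoch } j.\tag{2}$$

An epoch is *clean* if it has a witness and contains no bad draw. A clean epoch $j$ is *wasted* if some $h\in V_j$ has $\mathrm{err}(h)>4\rho_j$. For $G\subseteq\mathcal H$ and any integer $j\ge0$, define
$$p_j(G)=\Pr\big[\text{some } g\in G \text{ with } \mathrm{err}(g)\le4\rho_j \text{ survives } s_j \text{ independent draws from } \mu\big].$$

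### Progress in one epoch

**Claim 2.** *Let $j\le J^*$, and condition on any history before epoch $j$. Then epoch $j$ is wasted with probability at most $1/8$. Moreover, for every fixed $G\subseteq\mathcal H$,*
$$\Pr[\text{epoch } j \text{ is clean and } V_j\cap G\ne\emptyset]\le\tfrac18+p_j(G).$$

**Proof.** Write $\rho=\rho_j$. Let $c^*$ be the output of $\mathcal A$ on the points of the sampling phase, labeled by $h^*$. By Lemma 3 and Markov's inequality,
$$\Pr[\mu(c^*\ne h^*)>\rho/4]\le4d/\kappa\le1/16.$$
If the epoch is clean, its witness belongs to $V$ throughout and fits every agent drawn in the epoch. By Claim 1, the recorded labels then agree with $h^*$, so $c=c^*$.

Now condition on any start of the trimming phase with $\mu(c\ne h^*)\le\rho/4$. At a given step, call an agent *unhappy* if she is bad or no member of $V$ fits her. Let $\varphi$ be the total weight of the unhappy agents. The favorites of any other agent agree with $h^*$ on her points, so $\mu(W)\le\rho/4+\varphi$.

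Call the step *decisive* if it draws a point of an unhappy agent or attempts a trim. Its conditional probability of being decisive is at least
$$\max\Big\{\varphi,\ \frac{(\rho-\mu(W))_+}{k+1}\Big\}\ge\frac{\rho}{2(k+1)},$$
as the cases $\varphi\ge\rho/4$ and $\varphi<\rho/4$ show. Hence the phase has no decisive step with probability at most $e^{-\kappa/(2k+2)}\le1/16$.

A clean epoch draws no point of an unhappy agent, so a decisive step in it is an attempted trim. By Claim 1 applied to the witness, this trim takes effect. Afterwards every $h\in V$ satisfies
$$\mathrm{err}(h)\le3\rho+\rho/4+\mathrm{OPT}\le4\rho,$$
where we used $\mathrm{OPT}\le\beta\le\rho/\kappa$. Thus the epoch is wasted with probability at most $1/16+1/16$.

Finally, suppose the epoch is clean and not wasted. Every member of $V_j$ then has error at most $4\rho$ and, by Claim 1, survives the $s_j$ draws of the sampling phase. This gives the second statement. ∎

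### The error in terms of a stopping epoch

Let $Z$ be the first epoch $l\le J^*$ such that epoch $l$ has no witness or epochs $0,\dots,l$ contain at least two bad draws. If there is no such epoch, let $Z=J^*+1$.

Number the draws $x_1,x_2,\dots$ in order. They are independent, so conditioning on the values of some of them amounts to running the algorithm with those values fixed. Claim 2 remains valid for every epoch that contains no fixed draw.

**Claim 3.** *Let $l\le J^*+1$. Conditionally on the values of any fixed set of at most two draws,*
$$\mathbb E\big[\mathrm{err}(\hat h)^2\,\mathbf 1[Z\ge l]\big]\le(257\rho_l)^2.$$

**Proof.** Let $r\ge1$, and suppose that $Z\ge l$ and $\mathrm{err}(\hat h)>4\cdot2^r\rho_l$. Since the error is at most one, $r\le l$. The epochs $l-r,\dots,l-1$ all have witnesses, and at most one of them contains a bad draw. As $\hat h$ belongs to every $V_j$, all but at most one of them are wasted.

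There are $r$ choices for the exception, and at most two further epochs contain fixed draws. By Claim 2, the event has probability at most $r8^{3-r}$. Splitting the error into dyadic ranges bounds the expectation by
$$64\rho_l^2\Big(1+\sum_{r\ge1}4^r\,r\,8^{3-r}\Big)=64\cdot1025\,\rho_l^2\le(257\rho_l)^2.\qquad∎$$

By the Cauchy–Schwarz inequality, under the same conditioning every event $E$ satisfies
$$\mathbb E\big[\mathrm{err}(\hat h)\,\mathbf 1[Z=l]\,\mathbf 1[E]\big]\le257\rho_l\sqrt{\Pr[E]}.\tag{3}$$

### A single bad draw

Let $x$ be a point of a bad agent $b$. For $a\in\{0,\dots,\ell_b(h^*)\}$ and $z\in\{0,1\}$, define
$$G=G_{x,a,z}=\{g\in\mathcal H:\ell_b(g)\le a,\ g(x)=z\}.$$
The sequence $p_j(G)$ is nonincreasing, and it vanishes once $4\rho_j<\mathrm{OPT}$. Let $j_G$ be the least $j\ge0$ with $p_j(G)\le1/8$. This is the critical epoch of $G$, and it does not depend on the run.

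Let $u$ be the index of a draw in epoch $t$, where $t\le l\le J^*$. Let $E(u,x,a,z,l)$ be the event that all of the following hold:

- $x_u=x$, and this is the only bad draw in epochs $0,\dots,l$;
- this draw is served with label $z$, and $\min_{h\in V}\ell_b(h)=a$ just before it is served;
- epoch $l$ has no witness.

**Claim 4.** $\ \Pr[E(u,x,a,z,l)\mid x_u=x]\le\min\{4^{\,j_G-t},\ 17\cdot2^{\,l-j_G}\}$.

**Proof.** On this event, all epochs before $t$ are clean, by (2). After draw $u$ is served, $V$ is a nonempty subset of $G$. Hence $V_j\cap G\ne\emptyset$ for all $j<t$. By Claim 2, each epoch $j$ with $j_G\le j<t$ has these two properties with conditional probability at most $1/4$. This gives the first bound.

For the second bound, suppose that some $g\in G$ with $\mathrm{err}(g)\le\rho_l$ survives all draws of epochs $0,\dots,l$. By Claim 1, it is removed neither by a trim nor by serving a point of a good agent. At draw $u$ it is a favorite of $b$ with label $z$ at $x$, so it is kept there too. Thus $g$ would be a witness for epoch $l$. On our event, therefore, no such $g$ survives.

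Epochs $0,\dots,l$ contain fewer than $4\kappa2^l$ draws, and the fixed bad draw has no effect on survival. The conditional probability is therefore at most
$$\theta=\Pr\big[\text{no } g\in G \text{ with } \mathrm{err}(g)\le\rho_l \text{ survives } 4\kappa2^l \text{ independent draws}\big].$$

If $l>j_G-3$, the second bound exceeds one. Otherwise, split $s_{j_G-1}$ independent draws into $q=2^{j_G-3-l}$ blocks of size $4\kappa2^l$. A hypothesis that survives all the draws survives each block, and $4\rho_{j_G-1}\le\rho_l$. Hence
$$\tfrac18<p_{j_G-1}(G)\le(1-\theta)^q.$$
It follows that $\theta\le(\ln8)/q\le17\cdot2^{l-j_G}$. ∎

### Summing the contributions

We split $\mathbb E[\mathrm{err}(\hat h)]$ into three cases.

**Case 1: $Z=J^*+1$.** By (3), the contribution is at most $257\rho_{J^*+1}\le257\kappa\beta$.

**Case 2: $Z=l\le J^*$, with at least two bad draws in epochs $0,\dots,l$.** Take a union bound over the positions and values of two bad draws, and apply (3) conditionally on them. The contribution is at most
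$$\sum_{l\le J^*}(4\kappa2^l\beta)^2\cdot257\rho_l=O(\kappa^2\beta^22^{J^*})=O(\kappa\beta).$$

**Case 3: $Z=l\le J^*$, with at most one bad draw in epochs $0,\dots,l$.** Then epoch $l$ has no witness. By (2), there is exactly one bad draw and it is served. By Claim 1, $h^*$ is still in $V$ at that time. Hence one of the events $E(u,x,a,z,l)$ holds with $a\le\ell_b(h^*)$.

Fix $(x,a,z)$. Epoch $t$ has $2\kappa2^t$ draws. By (3) and Claim 4, the contribution of this triple is
$$O(\kappa\mu(x))\sum_{t\ge0}\ \sum_{l\ge t}2^{t-l}\min\{2^{\,j_G-t},\ 2^{(l-j_G)/2}\}.$$
The terms with $t\ge j_G$ sum to at most $4$. Those with $t<j_G$ sum to at most
$$\sum_{t<j_G}2^{(t-j_G)/2}\sum_{r\ge0}2^{-r/2}=O(1).$$
So each triple contributes $O(\kappa\mu(x))$.

A point of a bad agent $b$ belongs to $2(\ell_b(h^*)+1)\le4\ell_b(h^*)$ triples. The total for this case is
$$O(\kappa)\sum_b w_b\,\ell_b(h^*)=O(\kappa k)\cdot\mathrm{OPT}.$$

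Since $\beta\le k\cdot\mathrm{OPT}$ and $\kappa=64(k+d)$, the three cases together prove the lemma. ∎

## Appendix D: Proof of Theorem 2

Take $\mathcal E$ from Lemma 5, identify each agent with her point, and let $\mathcal H=\{\mathbf 0\}\cup\{\mathbf 1_e:e\in\mathcal E\}$. Shattering four points would require two distinct members of $\mathcal E$ that share three elements. Hence the VC dimension is at most $3$.

Consider a randomized sequential dictatorship with a finite ratio. Almost surely, the deterministic rule it selects fits every realizable profile. Fix such a rule. Call an agent $b$ *pivotal* if the output on the profile $\mathbf 1_{\{b\}}$ is nonzero.

For $e\in\mathcal E$, let $b$ be the first member of $e$ visited on the profile $\mathbf 0$. The runs on $\mathbf 0$, $\mathbf 1_e$ and $\mathbf 1_{\{b\}}$ coincide until $b$ is visited. The output on $\mathbf 1_e$ is $\mathbf 1_e$, so this hypothesis is still in $V$ at that time. On the profile $\mathbf 1_{\{b\}}$, all favorites of $b$ therefore label her point $1$, and she is pivotal.

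The pivotal agents thus meet every member of $\mathcal E$, so there are more than $n/2$ of them. By averaging, some fixed agent $b$ is pivotal with probability more than $1/2$. On $\mathbf 1_{\{b\}}$, the optimum makes one mistake and every nonzero hypothesis makes at least $r-1$. The ratio is at least $(r-1)/2$, where $r=\frac14\log_2n$. ∎

## Appendix E: Proof of Theorem 3

**Construction.** Identify the points of each agent with $[k]$. A *pattern* is the subset of her points that a hypothesis labels $1$, and a report is likewise a subset of $[k]$. Fix three disjoint sets in $[k]$:

- $\Lambda$, of size $3$;
- $\Gamma$, of even size between $k/5$ and $k/4$;
- $\Sigma$, of size $\lceil k/2\rceil$.

Let $t=\lfloor d/C_0\rfloor$ for a large absolute constant $C_0\ge8192$, and let $w=8t$. Take a maximal family of $w$-subsets of $\Sigma$ with pairwise intersections at most $t$. We call its members *codes*. A random $w$-subset meets a fixed one in more than $t$ points with probability at most
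$$\binom wt\Big(\frac w{|\Sigma|}\Big)^t\le\Big(\frac{4096\,t}{k}\Big)^t\le\Big(\frac d{2k}\Big)^t.$$
By maximality, there are at least $(2k/d)^t$ codes.

Set $r=\lfloor(t/6)\log_2(2k/d)\rfloor$ and take $\mathcal E$ from Lemma 5. If $d_0$ is large enough, the lemma applies and $3|\mathcal E|\le64^r\le(2k/d)^t$. We can therefore assign distinct codes $C_{e,v}$ to all $e\in\mathcal E$ and $v\in\{1,2,3\}$. The class contains the following hypotheses, each of which gives the empty pattern to the agents not mentioned:

- the all-zero hypothesis;
- $a_{e,v}$, which gives the pattern $\Gamma\cup C_{e,v}$ to every member of $e$;
- $g_{e,b}$ for $b\in e$, which gives $\Lambda$ to $b$ and $\Gamma$ to the other members of $e$.

**VC dimension.** Consider $s\ge t+1$ points, and let $I$ be the set of their owners. At most $s^3$ members of $\mathcal E$ contain three agents of $I$, and each of these yields at most $s+4$ traces on the points. Every other hypothesis is nonzero on at most two agents of $I$.

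On the points of one agent, the codes have at most $B=\sum_{i\le t+1}\binom si$ traces, because any $t+1$ points lie in at most one code. If the $s$ points are shattered, then
$$2^s\le s^3(s+4)+(s+1)^2(B+3)^2,\qquad B\le\Big(\frac{3s}{t+1}\Big)^{t+1}.$$
This forces $s=O(t)$. For large enough $C_0$, the VC dimension is at most $d$.

**Reports.** Fix $e\in\mathcal E$, and write $C_v=C_{e,v}$ and $A_v=\Gamma\cup C_v$. The pattern $A_v$ occurs only in the hypothesis $a_{e,v}$. An agent with labels $Y$ prefers patterns $P$ with a larger score $|P\cap Y|-|P\setminus Y|$. Let $\Gamma'$ be half of $\Gamma$. We need three kinds of reports.

1. *For each ordering of $A_1,A_2,A_3$, a report that ranks them strictly in that order, above all other patterns.* Start from $\Gamma'\cup C_1\cup C_2\cup C_3$. Delete one point that belongs only to the second-ranked code and two that belong only to the third-ranked code. The three scores are $w$, $w-2$ and $w-4$, and no other score is positive. We call these six reports *standard*.

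2. *For each pattern $P\notin\{A_1,A_2,A_3\}$, a report with unique top $A_2$ that strictly prefers $P$ to $A_1$.* If $P\in\{\emptyset,\Lambda,\Gamma\}$, use $\Gamma'\cup C_2$. Then $P$ scores at least $-3$ and $A_1$ scores at most $-6t$. If $P=\Gamma\cup C$ for another code $C$, add to this report all of $C$ except one point outside $C_2$. Then $A_2$ scores $w$, $P$ scores $w-2$, and $A_1$ has a negative score. The same construction works for any permutation of the indices.

3. *A report with unique top $\Lambda$ and unique second choice $A_1$.* Use $\Lambda\cup\Gamma'$ together with $w/2+1$ points of $C_1$. These two patterns score $3$ and $2$, and no other score is positive.

Let $f$ be a deterministic strategyproof mechanism that fits every realizable profile. Given the reports of the others, an agent's *menu* is the set of patterns that she can obtain. By strategyproofness, she always receives a pattern in her menu that is best according to her report. In the next three steps, all agents outside $e$ report $\emptyset$.

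**Step 1: a dictator on standard reports.** Start from the realizable profile $a_{e,v}$. Replace the reports in $e$, one at a time, by standard reports with top $A_v$. The agent who changes her report has $A_v$ in her menu, so the outcome stays $a_{e,v}$.

Then replace them, one at a time, by arbitrary standard reports. The agent who changes has one of $A_1,A_2,A_3$ in her menu, so she receives one of them. Hence $f$ maps standard profiles onto $\{a_{e,1},a_{e,2},a_{e,3}\}$. By Lemma 4, some $b\in e$ receives her top pattern on every standard profile.

**Step 2: a standard report by $b$ obtains her top pattern, whatever the others in $e$ report.** We use induction on the number of other members with nonstandard reports. Step 1 is the base case. Let $i$ be one of these members, and fix all reports except those of $b$ and $i$. Without loss of generality, let $b$ report the order $A_1\succ A_2\succ A_3$.

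By induction, every standard report of $i$ yields $a_{e,1}$. Her menu therefore contains $A_1$ and neither $A_2$ nor $A_3$. Suppose it contains another pattern $P$, and let $i$ use the report of the second kind for $P$. She receives a pattern better than $A_1$, so the outcome is none of the $a_{e,v}$.

If $b$ switches to a standard report with top $A_2$, then by induction $A_2$ is in the menu of $i$, and the outcome becomes $a_{e,2}$. This strictly benefits $b$, a contradiction. Thus the menu of $i$ is $\{A_1\}$, which completes the induction.

**Step 3: $\Lambda$ is in the menu of $b$ when everyone else reports $\emptyset$.** It is in her menu when the other members of $e$ report $\Gamma$, since $g_{e,b}$ is a realizable profile. Change these reports to $\emptyset$ one at a time, and suppose that $\Lambda$ leaves her menu when agent $i$ changes. Let $b$ use the report of the third kind.

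Before the change, $b$ receives $\Lambda$. The outcome is then some $g_{e',b}$, so $i$ receives $\emptyset$ or $\Gamma$. After the change, $b$ receives $A_1$, which is in her menu by Step 2. Then $i$ receives $\Gamma\cup C_1$. So agent $i$ with true labels $\emptyset$ strictly gains by reporting $\Gamma$, a contradiction.

**The ratio.** Call $b$ *pivotal* if she receives $\Lambda$ when she reports $\Lambda$ and everyone else reports $\emptyset$. By Step 3, every $e\in\mathcal E$ contains a pivotal agent. Hence more than $n/2$ agents are pivotal.

A universally strategyproof mechanism with a finite ratio almost surely selects a rule that fits every realizable profile. So some fixed $b$ is pivotal with probability more than $1/2$. On her profile, the all-zero hypothesis makes $3$ mistakes, while every $g_{e',b}$ makes $(r-1)|\Gamma|$. The ratio is at least
$$\frac{(r-1)|\Gamma|}{6}=\Omega\Big(kd\log\frac{2k}{d}\Big).\qquad∎$$
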